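# Balancing Without Learning: Sharp Sample Sizes for Causal Inference Under a Hidden Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many observations are needed to estimate a causal effect when confounding acts through an unknown low-dimensional representation of $d$ covariates. Guarantees for adversarial balancing require enough data to learn that representation. We show that polynomially less can suffice, and we determine how much in the Gaussian multi-index model with an unknown nonlinear link. The minimax error converges to an explicit staircase with steps at $n=d^{1/2},d^{2/3},d^{3/4},\dots$ and at $n=d$. Each step below $d$ reveals the moments indexed by trees with one more vertex. These can be estimated in polynomial time, and no procedure can do better. For generic tanh networks of any fixed architecture, the effect is consistently estimable from $d^{1-c}$ observations. At that sample size no direction of the representation can be found, and nonnegative balancing weights remove none of the confounding bias. Signed weights can remove almost all of it.

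## 1 Introduction

Rich covariates make it more plausible that all confounders have been recorded, but they do not say which features matter. A common hope is that treatment and outcome depend on the covariates only through a few hidden features. The usual plan is to learn these features and then adjust for them.

DeepMatch (Kallus, 2018) does both at once by training weights against a neural discriminator. Its error is bounded by the Rademacher complexity of the discriminator, which is of order $\sqrt{d/n}$ for dense features of $d$ standardized covariates. The bound therefore becomes useful only when the features themselves become learnable. But an average effect is a single number, and estimating it may be much easier than locating a subspace of $\mathbb R^d$. Must we learn a representation in order to adjust for it?

In this paper, we answer this question in the Gaussian multi-index model, the standard model for the theory of feature learning. We attach a moment of the data to every tree whose vertices are labeled by treatments and outcomes. If the smallest tree on which two models disagree has $v$ vertices, then distinguishing them takes order $d^{1-1/v}$ observations. If no tree separates them, it takes at least order $d$. This yields the exact limit of the minimax error, for every closed family of links, at all sample sizes away from the thresholds. It also leads to weights that balance a representation nobody can estimate.

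The main difficulty is the lower bound. Once $n\gg\sqrt d$, both models can be far from pure noise, so the usual comparison with a null distribution fails. Replacing one unit at a time also fails, since it loses a factor $\sqrt n$ and misplaces the thresholds. We recover this factor with a general inequality for the Fisher information of mixtures of i.i.d. laws. We combine it with bounds, at a different scale for each hidden feature, on how much the posterior knows about that feature.

### 1.1 Related Literature

Balancing against a function class is analyzed by Kallus (2018), Hirshberg & Wager (2021), and Gu et al. (2026), with errors controlled by the complexity of the class. Clivio et al. (2024, 2026) study which representations are suitable for adjustment. We work at sample sizes where no informative representation can be learned.

The closest work estimates functionals of models that cannot themselves be fit. Dicker (2014), Verzelen & Gassiat (2018), and Kong & Valiant (2018) estimate the signal strength of a linear model, which takes order $\sqrt d$ observations when the covariance is known. Kong & Valiant also treat logistic models, and they handle unknown covariance by polynomial approximation, a device we borrow in Sec. 4.3. Celentano & Wainwright (2023) and Chen et al. (2024) estimate causal functionals of linear and generalized linear models when $n$ is proportional to $d$. Our link is unknown, nonlinear, and multivariate, which is what produces the infinite sequence of thresholds. Our estimators are U-statistics, in the tradition of Robins et al. (2008).

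Another line of work asks when the hidden subspace can be recovered (Li, 1991; Troiani et al., 2024; Damian et al., 2025). Recovery needs at least order $d$ observations, and known efficient algorithms need more when the generative leap exponent exceeds two. The subspace $V$ of Sec. 3 is the part reached, in their analysis, by leaps of order one.

Tree polynomials appear in the low-degree analysis of Montanari & Wein (2022), and Rush et al. (2023) compare two planted models using low-degree tests. Our lower bounds hold for all tests. The proofs draw on moment matching (Cai & Low, 2011), the cavity method (Talagrand, 2011), and the averaging idea behind pinning lemmas (Montanari, 2008).

## 2 Effects, Weights, and Hidden Representations

We observe $n$ independent copies of $(X,T,Y)$, with covariates $X\in\mathbb R^d$, treatment $T\in\{0,1\}$, and outcome $Y=Y(T)\in\{0,1\}$. We call $L=(T,Y)$ the *label* of a unit.

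**Assumption 1.** $\mathbb E[Y(0)\mid T,X]=\mathbb E[Y(0)\mid X]$.

**Assumption 2.** $X\sim\mathcal N(0,I_d)$ and $\mathbb P(L=\ell\mid X)=\pi_\ell(Z)$, where $Z=U^\top X$ and $U=(u_1,\dots,u_r)$ has orthonormal columns. Each $\pi_\ell:\mathbb R^r\to[\eta,1]$ is $K$-Lipschitz.

We call $Z$ the *representation* and $\pi$ the *link*. Both $U$ and $\pi$ are unknown, and $U$ need not be sparse. The numbers $r$, $K$, and $\eta>0$ stay fixed as $d$ grows, and $d>2r$. Constants $C,c>0$ may depend on fixed quantities, such as the size of a tree or the family of links, but never on $n$, $d$, or $U$.

### 2.1 The Estimation Problem

The propensity score is $e=\pi_{10}+\pi_{11}$. The average effect on the treated (ATT) is

$$\tau(\pi)=\mathbb E[Y(1)-Y(0)\mid T=1]=\frac{\mathbb E\left[\pi_{11}-\pi_{01}\,e/(1-e)\right]}{\mathbb E[e]},\tag{2.1}$$

where the functions are evaluated at $Z\sim\mathcal N(0,I_r)$. The set of links is compact under locally uniform convergence, and $\tau$ is continuous on it. For a closed family $\Pi$ of links, define

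$$\mathrm{Risk}_{n,d}(\Pi)=\inf_{\hat\tau}\sup_{\pi\in\Pi,\,U}\mathbb E|\hat\tau-\tau(\pi)|.$$

We write $\mathbb P^n_\pi$ for the law of the data when $U$ is drawn uniformly. Rotating the argument of $\pi$ changes neither $\mathbb P_\pi^n$ nor $\tau(\pi)$.

### 2.2 Below the Learning Threshold

Let $\mathcal T_t=\{i:T_i=t\}$ and $n_t=|\mathcal T_t|$. A weighting estimator has the form

$$\hat\tau_W=\frac1{n_1}\sum_{i\in\mathcal T_1}Y_i-\frac1{n_1}\sum_{i\in\mathcal T_0}W_iY_i,\qquad W=W(X_{1:n},T_{1:n}),$$

and is set to zero if a group is empty. DeepMatch, matching, and normalized propensity weighting all use nonnegative weights that sum to $n_1$. Our first result shows that neither learning nor such weighting achieves anything with polynomially fewer than $d$ observations, even if $\pi$ is known.

**Theorem 1.** *Let $U$ be uniform, and let $n\to\infty$ with $n\le d^\alpha$ for a fixed $\alpha<1$.*

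*(a) Every unit vector $\hat u$ computed from the data has $\mathbb E\|U^\top\hat u\|^2\to0$.*

*(b) The posterior predictive law of a new label, given its covariates, converges in probability to the marginal law of $L$.*

*(c) For all nonnegative weights summing to $n_1$, $\ \mathbb E\hat\tau_W\to\mathbb E[Y\mid T=1]-\mathbb E[Y\mid T=0]$.*

## 3 What the Data Reveal: Tree Moments

Let $G$ be a tree on the vertices $1,\dots,v$, where vertex $j$ carries a label $\ell_j$, and write $|G|=v$. Its *tree moment* is

$$M_G(\pi)=\mathbb E\Big[\prod_{j=1}^v\mathbb I[L_j=\ell_j]\prod_{jk\in G}Z_j\cdot Z_k\Big],$$

where the second product runs over edges. Although $Z$ is hidden, we can estimate $M_G$ by using $X$ in its place:

$$\hat M_G=\frac{(n-v)!}{n!}\sum_{i_1,\dots,i_v\ \text{distinct}}\ \prod_{j=1}^v\mathbb I[L_{i_j}=\ell_j]\prod_{jk\in G}X_{i_j}\cdot X_{i_k}.\tag{3.1}$$

For fixed $G$ this takes polynomial time. Summing over labels lets a vertex specify only $T$, or nothing at all.

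**Theorem 2.** *For $n\ge|G|$, we have $\mathbb E\hat M_G=M_G(\pi)$ and $\operatorname{Var}(\hat M_G)\le\frac Cn\max(1,d/n)^{|G|-1}$.*

So trees with $v$ vertices become estimable when $n\gg d^{1-1/v}$. Our main technical result is the converse: below that size, no statistic detects a difference that smaller trees miss.

**Theorem 3.** *Let $\pi,\pi'$ be links and let $n\le d$.*

*(a) If $v\ge2$ and $M_G(\pi)=M_G(\pi')$ whenever $|G|<v$, then*

$$\mathrm{TV}(\mathbb P^n_\pi,\mathbb P^n_{\pi'})^2\le C\,n\left(n/d+d^{-1/v}\right)^{v-1}.$$

*In particular, the distance tends to zero if $n\ll d^{1-1/v}$.*

*(b) If $M_G(\pi)=M_G(\pi')$ for all $G$, then $\mathrm{TV}(\mathbb P^n_\pi,\mathbb P^n_{\pi'})^2\le Cn/d$.*

### 3.1 Characterizing the Minimax Error

For $v\in\{1,2,\dots,\infty\}$, define the ambiguity in the effect that remains after seeing all trees with at most $v$ vertices:

$$\Gamma_v(\Pi)=\tfrac12\max\left\{|\tau(\pi)-\tau(\pi')|:\ \pi,\pi'\in\Pi,\ M_G(\pi)=M_G(\pi')\text{ whenever }|G|\le v\right\}.$$

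This number does not involve $d$. By compactness, $\Gamma_v$ decreases to $\Gamma_\infty$.

**Theorem 4.** *For every closed family $\Pi$, as $d\to\infty$,*

$$\mathrm{Risk}_{n,d}(\Pi)\ \longrightarrow\ \begin{cases}\Gamma_v(\Pi)&\text{if }d^{1-1/v}\ll n\ll d^{1-1/(v+1)}\text{ for a fixed }v\ge1,\\ \Gamma_\infty(\Pi)&\text{if }n=d^{1-o(1)}\text{ and }n\ll d,\\ 0&\text{if }n\gg d.\end{cases}$$

*In the first two cases, a polynomial-time estimator attains the limit to within any fixed $\epsilon>0$.*

The first two cases use only that $\tau$ is continuous and that the label set is finite. They therefore also apply to the average treatment effect, the value of the best treatment policy, and the Bayes error of a multi-index classification problem.

To interpret $\Gamma_\infty$, we attach a vector to each rooted labeled tree $t$. If the root has label $\ell$ and subtrees $t_1,\dots,t_k$, with $k\ge0$, let

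$$h_t=\mathbb E\Big[\pi_\ell(Z)\,Z\prod_{j=1}^k(Z\cdot h_{t_j})\Big]\in\mathbb R^r.$$

Let $V_j=\operatorname{span}\{h_t:|t|\le j\}$ and $V=\bigcup_jV_j$. Thus $V_1$ is spanned by the mean of $Z$ within each label, and further directions enter through interactions with earlier ones. Write $Z=(Z_V,Z_\perp)$ and $\pi^\circ=\mathbb E[\pi\mid Z_V]$.

Lemma 11 below shows that tree moments determine $\pi^\circ$ up to rotation. Hence $\Gamma_\infty(\Pi)=0$ whenever adjusting for $Z_V$ is enough, that is, whenever $\tau(\pi)=\tau(\pi^\circ)$ on $\Pi$. In particular, this holds if every link in $\Pi$ is *accessible*, meaning that $V=\mathbb R^r$.

### 3.2 A Single-Index Example

Every threshold $d^{1-1/v}$ occurs for the ATT, already with $r=1$.

**Example 1.** Fix $v\ge2$ and a smooth, Lipschitz, strictly increasing $e:\mathbb R\to[1/3,2/3]$. The function $e/(1-e)$ is not a polynomial. So there is a small, smooth, compactly supported $\psi$ that is orthogonal to $1,z,\dots,z^{v-2}$ under the Gaussian measure, but to neither $z^{v-1}$ nor $e/(1-e)$. For $\theta\in[0,1]$, let

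$$\pi_{10}=\pi_{11}=\tfrac e2,\qquad\pi_{01}=\tfrac{1-e}2+\theta\psi,\qquad\pi_{00}=\tfrac{1-e}2-\theta\psi.$$

When $r=1$, we have $M_G=\prod_j\mathbb E[\pi_{\ell_j}Z^{\deg j}]$, so trees with fewer than $v$ vertices do not depend on $\theta$. Both $\tau$ and the moment of the star with center $(0,1)$ and $v-1$ leaves $(1,1)$ are nonconstant affine functions of $\theta$. Thm. 2, together with Le Cam's two-point bound applied through eq. (6.3) below, gives

$$\mathrm{Risk}_{n,d}\asymp\min\Big(1,\sqrt{d^{v-1}/n^v}\Big)\qquad\text{for }v\le n\le d.$$

For a nonparametric family we can find the order of every level of the staircase.

**Theorem 5.** *Let $\Pi$ contain all links with $r=1$, $K=1$, $\eta=1/10$, and $|\mathbb E[Ze(Z)]|\ge1/100$. Then $c/v\le\Gamma_v(\Pi)\le C/v$, with constants independent of $v$. Consequently, for small fixed $\epsilon$, error $\epsilon$ requires and is attained with $n=d^{1-\Theta(\epsilon)}$.*

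## 4 Balancing Without Learning

### 4.1 Signed Weights

Thm. 1(c) rules out nonnegative weights. If we allow negative ones, we can remove the bias without using the outcomes to choose the weights and without any outcome model. Here we impose Asn. 2 only on the label $T$, and we define accessibility of $e$ using trees labeled by $T$ alone.

**Theorem 6.** *Let $\mathcal E$ be a closed family of accessible propensity links, and let $\epsilon>0$. There exist $\alpha<1$ and signed weights $W(X_{1:n},T_{1:n})$, computable in polynomial time, such that for $n\ge d^\alpha$,*

$$\mathbb P(|\hat\tau_W-\tau|>\epsilon)\to0.$$

*The convergence is uniform over $e\in\mathcal E$, over $U$, and over all outcome distributions satisfying Asn. 1.*

Each $W_i$ is a combination of tree statistics rooted at unit $i$. It can be mostly noise, but it is built so that its mean given $X_i$ approximates the true odds $e/(1-e)$. The noise averages out across units, as it does for corrected scores in measurement-error models (Stefanski, 1989).

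### 4.2 Deep Networks

For a fixed architecture, the staircase reaches zero after finitely many steps. Consider a fully connected tanh network of any depth, with $r$ units in its first layer and a softmax output over the labels. Write its full-rank first weight matrix as $AU^\top$, with $A$ positive definite. Let $\theta$ collect $A$, all biases, and all later weights. It ranges over a connected open set $\Theta$ whose dimension does not depend on $d$.

**Theorem 7.** *For every such architecture there is a closed null set $N\subset\Theta$ with the following property. For each compact $\Theta_0\subset\Theta\setminus N$, there is a finite $v$ with $\Gamma_v(\{\pi^\theta:\theta\in\Theta_0\})=0$. Thus the ATT is uniformly consistently estimable whenever $n\gg d^{1-1/v}$.*

### 4.3 Unknown Covariance

The locations of the thresholds use the known covariance. The possibility of adjusting without learning does not.

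**Theorem 8.** *Suppose $X$ satisfies Asn. 2, but we observe $\Sigma^{1/2}X$ in its place, for an unknown $\Sigma$ with spectrum in $[1/\kappa,1]$. Fix $\kappa$, a closed family $\Pi$, and $\epsilon>0$. There exist $\alpha<1$ and a polynomial-time estimator whose worst-case risk for $n\ge d^\alpha$ is at most $\Gamma_\infty(\Pi)+\epsilon+o(1)$.*

By Thm. 4, the constant $\Gamma_\infty(\Pi)$ cannot be lowered for any $n\ll d$.

## 5 Conclusions

Adjusting for a hidden representation can take polynomially fewer observations than learning it. In the Gaussian multi-index model, tree moments describe exactly which models can be told apart with $d^\alpha$ observations, $\alpha<1$, and efficient algorithms attain the minimax error. A weighting method can benefit from this only by giving up the requirement that its weights form a distribution on the controls.

Our results are asymptotic, concern Gaussian covariates and a fixed number of features, and have constants that grow with the size of the trees. We have not determined the limiting risk inside the critical windows $n\asymp d^{1-1/v}$ and $n\asymp d$. For $n\gg d$ our estimator uses exhaustive search, and the computational barriers studied by Damian et al. (2025) become relevant.

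## 6 Proofs

The lemmas below hold for any finite label set. Let $U$ be uniform, and let $\mu_m$ be its posterior law given $m$ units. We write $\mu[\cdot]$ for an average over $U\sim\mu$. Let $U'$ be a second, conditionally independent draw from the same law, and put $R=U^\top U'$.

Given a *grading* $\omega\in[1,\infty)^r$, the monomial $z^\beta$ has *grade* $\omega\cdot\beta$. A function $g\in L^2(\mathcal N(0,I_r))$ has *order* $s$ if it is orthogonal to all monomials of grade less than $s$. With $\|R\|$ the operator norm, define

$$\rho=\max\left\{\|R\|,\ |R_{11}|^{1/\omega_1},\dots,|R_{rr}|^{1/\omega_r}\right\}\le1.$$

We use two standard facts about Hermite expansions. First, the $k$th Hermite tensor satisfies $\mathbb E(B\cdot\mathrm{He}_k(X))^2\le k!\,\|B\|_F^2$ for every $k$-tensor $B$. Second, if $Z,Z'$ are jointly Gaussian and standard with cross-covariance $R$, and $g$ has no Hermite terms of degree less than $s$, then

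$$|\mathbb E\,g(Z)g(Z')|\le\|R\|^s\|g\|_2^2.\tag{6.1}$$

**Lemma 9.** *Let $g$ have order $s\ge0$, and let $\mu$ be any law of $U$. For every index $a$ and integer $j\ge0$,*

$$\mathbb E_X\big\|\mu[g(U^\top X)\,u_a^{\otimes j}]\big\|_F^2\le C\|g\|_2^2\ \mu^{\otimes2}[\rho^{s+j\omega_a}].$$

*Proof of Lemma 9.* Expand $g$ in the orthonormal Hermite polynomials $H_\beta$. Only terms with $\omega\cdot\beta\ge s$ occur. Split $g$ into the boundedly many terms with $|\beta|<s$ and a remainder $\tilde g$. It suffices to treat each piece separately.

For $\tilde g$, the left side equals $\mu^{\otimes2}[R_{aa}^j\,\mathbb E_X\tilde g(U^\top X)\tilde g(U'^\top X)]$, and eq. (6.1) applies.

For a single term, $H_\beta(U^\top X)$ is a constant multiple of $u^{\otimes\beta}\cdot\mathrm{He}_{|\beta|}(X)$, where $u^{\otimes\beta}=\bigotimes_bu_b^{\otimes\beta_b}$. The left side for $H_\beta$ is therefore at most

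$$C\big\|\mu[u^{\otimes\beta}\otimes u_a^{\otimes j}]\big\|_F^2=C\,\mu^{\otimes2}\Big[R_{aa}^j\prod_bR_{bb}^{\beta_b}\Big]\le C\,\mu^{\otimes2}[\rho^{s+j\omega_a}].\qquad\square$$

**Lemma 10.** *Let $2\omega_a\in\{2,\dots,v\}$ for all $a$. Suppose that $z_a\pi_\ell$ has order $\omega_a-1$ for all $a,\ell$. Then, for $m\le2d$ and every fixed $P>0$, two draws from $\mu_m$ satisfy*

$$\mathbb E\rho^P\le C\left(m/d+d^{-1/v}\right)^P.$$

*Proof of Lemma 10.* By Jensen's inequality we may assume that $P$ and all $P/\omega_a$ are even integers. Define $x>0$ by $x^P=\max_a\mathbb ER_{aa}^{P/\omega_a}$. We have

$$\mathbb ER_{ab}^k=\mathbb E\ \mu_m[u_a^{\otimes k}]\cdot\mu_m[u_b^{\otimes k}].$$

So the diagonal moments are second moments of martingales and are nondecreasing in $m$. Also, Cauchy–Schwarz gives $\mathbb ER_{ab}^P\le\max_a\mathbb ER_{aa}^P\le x^P$. Hence $\mathbb E\rho^P\le Cx^P$ at every sample size up to $m$, and it remains to bound $x$. Fix the maximizing $a$ and let $p=P/\omega_a$.

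We integrate by parts in $U$. For skew-symmetric $A$, let $D_A$ be the derivative in the direction $AU$. For fixed $A$ and Lipschitz $H$, rotation invariance gives $\int D_AH\,dU=0$. Fix a unit vector $y$. Apply this identity with $A=\mathbf e_j\mathbf e_k^\top-\mathbf e_k\mathbf e_j^\top$ to the function $y_j(u_a)_kH$, and sum over $j,k$. The result is

$$(d-1)\int(y\cdot u_a)H\,dU=\int D_{A(U)}H\,dU,\qquad A(U)=yu_a^\top-u_ay^\top.$$

Condition on the data and on $U'$. Take $y=u'_a$ and $H=R_{aa}^{p-1}\prod_{i\le m}\pi_{L_i}(Z_i)$. Write $Z_i'=U'^\top X_i$ and $s_{ib}=\partial_b\log\pi_{L_i}(Z_i)$, which exists almost surely and is bounded. Since $A(U)u_b=\mathbb I[a=b]\,u_a'-R_{ba}u_a$, we obtain

$$(d-1)\,\mathbb ER_{aa}^p=(p-1)\,\mathbb E\big[R_{aa}^{p-2}(1-R_{aa}^2)\big]+m\,\mathbb E\big[R_{aa}^{p-1}Z'_{ma}s_{ma}\big]-\sum_b\mathbb E\Big[R_{aa}^{p-1}R_{ba}\sum_{i\le m}Z_{ia}s_{ib}\Big].$$

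The first term on the right is at most $Cx^{P-2\omega_a}$.

In the third term, the variables $Z_{ia}s_{ib}$ are i.i.d. over $i$ with bounded moments of every order. They are centered because $\sum_\ell\partial_b\pi_\ell=0$. Their sum thus has $L^p$ norm at most $C\sqrt m$, and Hölder's inequality bounds the term by $C\sqrt m\,x^{P-\omega_a}$.

For the second term, let $\mu=\mu_{m-1}$ and $Z=U^\top X_m$. Given the earlier data and $X_m$, the label $L_m$ equals $\ell$ with probability $\mu[\pi_\ell(Z)]$, and then $d\mu_m/d\mu=\pi_\ell(Z)/\mu[\pi_\ell(Z)]$. Therefore

$$\mathbb E\big[R_{aa}^{p-1}Z'_{ma}s_{ma}\big]=\mathbb E\sum_\ell\frac{\mu[\partial_a\pi_\ell(Z)\,u_a^{\otimes(p-1)}]\cdot\mu[Z_a\pi_\ell(Z)\,u_a^{\otimes(p-1)}]}{\mu[\pi_\ell(Z)]}.$$

A monomial of grade less than $\omega_a-1$ does not involve $z_a$. Gaussian integration by parts thus shows that $\partial_a\pi_\ell$, like $z_a\pi_\ell$, has order $\omega_a-1$. The denominators are at least $\eta$, and $X_m$ is independent of $\mu$. By Cauchy–Schwarz and Lemma 9, the display is at most

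$$C\,\mathbb E\,\mu^{\otimes2}[\rho^{\,\omega_a-1+(p-1)\omega_a}]\le Cx^{P-1}.$$

Altogether,

$$d\,x^P\le C\left(x^{P-2\omega_a}+m\,x^{P-1}+\sqrt m\,x^{P-\omega_a}\right).$$

Since $m\le2d$, either $x\le Cm/d$ or $x^{2\omega_a}\le C/d$. In the latter case $x\le Cd^{-1/v}$, because $2\omega_a\le v$. □

*Proof of Thm. 1.* The hypothesis of Lemma 10 is vacuous for $v=2$ and $\omega=(1,\dots,1)$. Let $\mu$ be the posterior given at most $n$ units, with or without their outcomes. Put $\lambda=\|\mu[UU^\top]\|$ and $q=n/d+d^{-1/2}$. Since $\lambda^2\le\mu^{\otimes2}[\|R\|_F^2]$, we get $\mathbb E\lambda^P\le Cq^P$ for every fixed $P$. Part (a) follows from $\mathbb E\|U^\top\hat u\|^2\le\mathbb E\lambda$.

For Lipschitz $g$, the map $x\mapsto\mu[g(U^\top x)]$ is $C\sqrt\lambda$-Lipschitz and has Gaussian mean $\mathbb Eg$. For $X$ independent of $\mu$, Gaussian concentration gives

$$\mathbb E\left|\mu[g(U^\top X)]-\mathbb Eg\right|^{2P}\le Cq^P.\tag{6.2}$$

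Taking $g=\pi_\ell$ proves (b).

For (c), let $\mu_{-i}$ be the posterior given the covariates and treatments of all units but $i$. For a control $i$,

$$\mathbb E[Y_i\mid X_{1:n},T_{1:n}]=\frac{\mu_{-i}[\pi_{01}(U^\top X_i)]}{\mu_{-i}[(1-e)(U^\top X_i)]}.$$

Choose $P$ so that $nq^P\to0$. By eq. (6.2) and a union bound, these ratios converge in probability to $\mathbb E[Y\mid T=0]$, uniformly over the controls. So does every convex combination of them. The treated average converges to $\mathbb E[Y\mid T=1]$, and all these quantities are bounded. □

*Proof of Thm. 2.* Place independent units on the vertices. For a rooted subtree $t$ with root unit $i$, label $\ell$, and subtrees $t_j$, define

$$\xi_t=\mathbb I[L_i=\ell]\,X_i\prod_j(X_i\cdot\xi_{t_j}).$$

For any choice of root of $G$, the summand in eq. (3.1) has the same form without the leading factor $X_i$. Since $\mathbb E[X\mid Z,L]=UZ$, induction gives $\mathbb E\xi_t=Uh_t$. This proves unbiasedness.

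For a nonempty vertex set $S$, let $\zeta_S$ be the second moment of the conditional expectation of the summand given the units on $S$. Let $\bar\xi_t$ be the corresponding conditional expectation of $\xi_t$. The vectors $\bar\xi_{t_j}$ are independent of each other and of the root unit of $t$.

If the root of $t$ lies in $S$, Hölder's inequality gives $\mathbb E\|\bar\xi_t\|^2\le Cd\prod_j\mathbb E\|\bar\xi_{t_j}\|^2$. If it does not, testing against a unit vector and applying Hölder's inequality gives $\|\bar\xi_t\|\le C\prod_j\|\bar\xi_{t_j}\|$. Hence $\mathbb E\|\bar\xi_t\|^2\le Cd^{|S\cap t|}$. Rooting $G$ at a vertex of $S$ yields $\zeta_S\le Cd^{|S|-1}$.

Two summands that share exactly $s\ge1$ units have covariance at most $\max_{|S|=s}\zeta_S$. Such pairs make up a fraction at most $Cn^{-s}$ of all pairs. The variance is thus at most $C\sum_{s=1}^{|G|}d^{s-1}/n^s$. □

The variance bound used no model for the labels, and it holds for $X\sim\mathcal N(0,\Sigma)$ with any $\Sigma\preceq I$.

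We use the next two lemmas in the proof of Thm. 3.

**Lemma 11.** *(a) Let $v\ge2$, and suppose $\pi,\pi'$ agree on all trees with fewer than $v$ vertices. After rotating each link, there is a grading with $2\omega_a\in\{2,\dots,v\}$ such that, for all $a,\ell$:*

*(i) $z_a\pi_\ell$ and $z_a\pi'_\ell$ have order $\omega_a-1$;*

*(ii) $\pi_\ell-\pi'_\ell$ has order $v-1$.*

*(b) If $\pi,\pi'$ agree on all trees, then after a rotation they have the same $V$ and the same $\pi^\circ$. Moreover, every link satisfies $\mathbb E[\pi_\ell Z_\perp\mid Z_V]=0$.*

*Proof of Lemma 11.* Let $k$ be the largest integer less than $v/2$. The inner product $h_t\cdot h_{t'}$ is the moment of the tree obtained by joining the two roots. So the families $(h_t)_{|t|\le k}$ of the two links have the same Gram matrix, and we can rotate $\pi'$ to make them equal. Choose orthonormal coordinates adapted to $0=V_0\subseteq V_1\subseteq\dots\subseteq V_k$. Give grade $j$ to the coordinates in $V_j\cap V_{j-1}^\perp$, and grade $v/2$ to those in $V_k^\perp$.

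A coordinate of grade $j\le k$ is a linear combination of the functions $z\cdot h_t$ with $|t|\le j$. Let $z^\beta$ be a monomial of grade $w$ in such coordinates. Expanding it gives two facts. First, $\mathbb E[\pi_\ell Z^\beta Z]\in V_{w+1}$. Second, $\mathbb E[\pi_\ell Z^\beta]$ is a combination of moments of trees with at most $w+1$ vertices, with the same coefficients for both links.

For (i), a monomial of grade $w<\omega_a-1$ uses only such coordinates, and $w+1\le k$. The $a$th basis vector is orthogonal to $V_{w+1}$, so the first fact applies.

For (ii), take a monomial of grade less than $v-1$. If it uses only coordinates in $V_k$, the second fact applies. Otherwise it is a coordinate of grade $v/2$ times a monomial of grade less than $v/2-1$. Both of its moments then vanish by (i).

For (b), rotate so that all $h_t$ agree. For every polynomial $p$, the same expansion shows that $\mathbb E[\pi_\ell\,p(Z_V)]$ is equal for both links and that $\mathbb E[\pi_\ell\,p(Z_V)Z]\in V$. Polynomials are dense in Gaussian $L^2$, which gives both claims. □

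**Lemma 12.** *Let $U$ be any random element. Given $U$, let $O_1,O_2,\dots$ be i.i.d., and let $\phi_i=\phi(O_i,U)$ be square integrable with $\mathbb E[\phi_i\mid U]=0$. Define*

$$F_m=\mathbb E\Big(\mathbb E\Big[\sum_{i\le m}\phi_i\,\Big|\,O_{1:m}\Big]\Big)^2,\qquad J_m=\mathbb E\big(\mathbb E[\phi_1\mid O_{1:m}]\big)^2.$$

*Then $F_n\le6nJ_{2n}$.*

*Proof of Lemma 12.* Both sequences are second moments of martingales, so both are nondecreasing. Fix $m\ge2$ and let $b_i=\mathbb E[\phi_i\mid O_{1:m}]$. Let $a_1$ be the conditional expectation of $\phi_1$ given these observations except $O_2$, and define $a_2$ symmetrically.

We have $\mathbb E[a_1b_2]=\mathbb E[a_1\phi_2]=0$, and likewise $\mathbb E[a_2b_1]=0$. Given $U$ and $O_{3:m}$, the variables $a_1,a_2$ are i.i.d., so $\mathbb E[a_1a_2]\ge0$. Therefore

$$\mathbb E[b_1b_2]\le\mathbb E[(b_1-a_1)(b_2-a_2)]\le\mathbb E(b_1-a_1)^2=J_m-J_{m-1}.$$

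It follows that $F_m\le mJ_m+m^2(J_m-J_{m-1})$. Some $m\in\{n+1,\dots,2n\}$ has $J_m-J_{m-1}\le J_{2n}/n$. For that $m$, we get $F_n\le F_m\le2nJ_{2n}+4nJ_{2n}$. □

*Proof of Thm. 3.* For (a), apply Lemma 11(a). Put $\Delta=\pi'-\pi$ and $\pi^\theta=\pi+\theta\Delta$ for $\theta\in[0,1]$. Each $\pi^\theta$ is a link that satisfies the hypothesis of Lemma 10. Under $\pi^\theta$, apply Lemma 12 with $O_i=(X_i,L_i)$ and $\phi_i=\Delta_{L_i}(Z_i)/\pi^\theta_{L_i}(Z_i)$. Then $F_n$ is the Fisher information about $\theta$ in $\mathbb P^n_{\pi^\theta}$.

With $\mu=\mu_{2n-1}$ and an independent $X$, Bayes' rule and Lemmas 9 and 10 give

$$J_{2n}=\mathbb E\sum_\ell\frac{\mu[\Delta_\ell(U^\top X)]^2}{\mu[\pi^\theta_\ell(U^\top X)]}\le C\|\Delta\|_2^2\ \mathbb E\rho^{v-1}\le C\|\Delta\|_2^2\left(n/d+d^{-1/v}\right)^{v-1}.$$

The total variation distance between the endpoints is at most $\frac12\int_0^1\sqrt{F_n}\,d\theta$. Hence

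$$\mathrm{TV}(\mathbb P^n_\pi,\mathbb P^n_{\pi'})^2\le C\|\Delta\|_2^2\ n\left(n/d+d^{-1/v}\right)^{v-1}.\tag{6.3}$$

This proves (a). In Example 1 the vectors $h_t$ with $|t|<v/2$ do not depend on the parameter. No rotation is needed there, so $\|\Delta\|_2$ is proportional to the difference of the parameters.

For (b), apply Lemma 11(b). It suffices to compare each link with $\pi^\circ$, which we do by a standard second-moment computation. Reveal the columns of $U$ that belong to $V$; this can only increase the distance. Let $R_\perp$ be the matrix of inner products between two independent uniform completions, and let $\delta=\pi-\pi^\circ$. Then $1+\chi^2=\mathbb E(1+k(R_\perp))^n$, where

$$k(R_\perp)=\sum_\ell\mathbb E_X\frac{\delta_\ell(Z_V,Z_\perp)\,\delta_\ell(Z_V,Z'_\perp)}{\pi^\circ_\ell(Z_V)}.$$

For fixed $Z_V$, the function $\delta_\ell(Z_V,\cdot)$ has no Hermite terms of degree zero or one. So eq. (6.1) gives $|k(R_\perp)|\le C\|R_\perp\|^2$. Since $\sqrt d\,\|R_\perp\|$ is sub-Gaussian with a bounded constant, $\chi^2\le\mathbb E\exp(Cn\|R_\perp\|^2)-1\le Cn/d$ for $n\le cd$. For larger $n$ the claim is trivial. □

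*Proof of Thm. 4.* For the lower bounds, take $\pi,\pi'$ attaining $\Gamma_v$. Le Cam's two-point bound gives

$$\mathrm{Risk}_{n,d}\ge\Gamma_v\left(1-\mathrm{TV}(\mathbb P_\pi^n,\mathbb P_{\pi'}^n)\right).$$

Apply Thm. 3(a) with $v+1$ in the first case, and Thm. 3(b) in the second case, where $v=\infty$.

For the upper bounds, fix a finite $v$ and $\epsilon>0$. Let $M(\pi)$ be the vector of moments of trees with at most $v$ vertices. By compactness, there is a $\delta>0$ such that $\|M(\pi)-M(\pi')\|\le4\delta$ implies $|\tau(\pi)-\tau(\pi')|\le2\Gamma_v+\epsilon$ on $\Pi$. Choose a finite $\Pi_0\subset\Pi$ such that every link in $\Pi$ has a member of $\Pi_0$ within $\delta$ in $M$ and within $\epsilon$ in $\tau$. Output the midpoint of the range of $\tau$ on

$$\{\pi_0\in\Pi_0:\|M(\pi_0)-\hat M\|\le2\delta\},$$

or zero if this set is empty. When $\|\hat M-M(\pi)\|\le\delta$, the error is at most $\Gamma_v+2\epsilon$. By Thm. 2, the probability of this event tends to one uniformly if $n\gg d^{1-1/v}$. This proves the first case, and taking $v$ large proves the second.

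For the third case, fix $\delta>0$. The functions $x\mapsto\pi(U^\top x)$ have a $\delta$-net in Gaussian $L^2$ of size $\exp(C_\delta d)$, obtained from nets for $\Pi$ and for $U$. Regress the label indicators on this net by least squares. By Hoeffding's inequality, the fit is within $2\delta$ of the truth with probability tending to one. Eq. (2.1) is Lipschitz in this distance, and $\delta$ was arbitrary. □

*Proof of Thm. 5.* For the upper bound, let $\pi,\pi'$ agree on trees with at most $v\ge2$ vertices. The two-vertex trees show that, after a reflection, $\mathbb E[Ze]=\mathbb E[Ze']\ne0$. The stars then show that $\pi-\pi'$ is orthogonal to all polynomials of degree less than $v$. By eq. (2.1), with $o=e/(1-e)$,

$$\mathbb E[e]\,\big(\tau(\pi')-\tau(\pi)\big)=\mathbb E[(\pi_{01}-\pi_{01}')\,o]+\mathbb E\Big[(e-e')\frac{\pi'_{01}}{(1-e)(1-e')}\Big].$$

All four factors on the right are $C$-Lipschitz. The part of a $C$-Lipschitz function in Hermite degrees at least $v$ has norm at most $C/\sqrt v$. So each term is at most $C/v$ in absolute value.

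For the lower bound, monotonicity lets us take $v$ large. Let $\lambda=4\sqrt v$ and $g(z)=\cos(\lambda z)$. The projection of $g$ on degrees less than $v$ has squared norm at most

$$\exp(-\lambda^2)\sum_{j<v}\lambda^{2j}/j!\le2^v\exp(-8v).$$

Let $p$ be the polynomial of degree less than $v$ for which $p(z)\exp(-z^2/2)$ has the same projection. The Hermite recurrence gives $\|zp\|_2^2\le4v\|p\|_2^2$. Jensen's inequality, under the probability measure proportional to $p^2$ times the Gaussian, then yields

$$\exp(-2v)\|p\|_2^2\le\mathbb E[p^2\exp(-Z^2/2)]=\mathbb E[pg].$$

Thus $\|p\|_2\le\exp(-v)$. By Cramér's inequality $|H_j(z)|\le2\exp(z^2/4)$, the function $p(z)\exp(-z^2/2)$ and its derivative tend to zero uniformly. So

$$\psi=\frac{g-p\exp(-z^2/2)}{10\lambda}$$

is $\frac15$-Lipschitz, tends to zero uniformly, is orthogonal to degrees less than $v$, and has $\mathbb E\psi^2\ge c/v$.

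Consider the four links given by

$$e_\pm=\tfrac12+\tfrac1{10}\tanh z\pm\psi,\qquad\pi_{10}=\pi_{11}=e_\pm/2,\qquad\pi_{01}=\tfrac14\pm\psi,$$

with the sign in $\pi_{01}$ chosen separately. They lie in $\Pi$ and agree on all trees with at most $v$ vertices. The alternating sum of their values of $\mathbb E[\pi_{01}o]$ is $2\,\mathbb E[\psi(o_+-o_-)]\ge4\,\mathbb E\psi^2$. Hence two of their effects differ by at least $c/v$. The last claim follows from Thm. 4. □

*Proof of Thm. 6.* Fix $\epsilon'>0$ and $e\in\mathcal E$. By accessibility, there is a polynomial $Q_e$ in finitely many of the variables $z\cdot h_t(e)$ that is within less than $\epsilon'$ of $e/(1-e)$ in Gaussian $L^2$. Call $Q_e$ *valid* for $e'$ if the same holds with $h_t(e')$ and $e'/(1-e')$.

Validity is an open, rotation-invariant condition on $e'$. By Lemma 11(b), tree moments determine a member of $\mathcal E$ up to rotation. So, by compactness, there exist $v_e$ and $\delta_e>0$ such that $Q_e$ is valid for every $e'\in\mathcal E$ whose moments up to $v_e$ vertices are within $3\delta_e$ of those of $e$.

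Cover $\mathcal E$ by finitely many of the corresponding neighborhoods of radius $\delta_e$. Estimate the moments involved, and select any center $e$ whose moments are within $2\delta_e$ of the estimates. For $\alpha$ close enough to one, Thm. 2 shows that such a center exists and that its polynomial is valid, with probability tending to one.

To each monomial $\prod_j(z\cdot h_{t_j})$, associate the tree with an unlabeled root and subtrees $t_j$. Define $W_i$ by replacing each monomial in the selected polynomial with the average of those summands in eq. (3.1) that place unit $i$ at the root.

For each of the finitely many candidate polynomials $Q$, the average $\frac1n\sum_i(1-T_i)Y_iW_i$ is then a fixed combination of tree statistics. Its variance tends to zero for $\alpha$ close enough to one, whatever the outcome law. Let $e$ now denote the true link, and let $f_0(X)=\mathbb E[Y(0)\mid X]$. The subtrees involve only treatments, so $\mathbb E\xi_t=Uh_t$, and the mean of this average is $\mathbb E[(1-e)f_0Q]$. For valid $Q$ this is within $\epsilon'$ of $\mathbb E[ef_0]=\mathbb E[TY(0)]$. Therefore $|\hat\tau_W-\tau|\le\epsilon'/\eta+o_p(1)$ uniformly. Take $\epsilon'=\eta\epsilon/2$. □

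*Proof of Thm. 7.* Let $b$ be the first-layer bias, and substitute $y=Az+b$ in the integral $\mathbb E[\pi^\theta_\ell(Z)Z^\beta]$. The later layers receive the bounded input $\tanh y$. The integrand therefore extends holomorphically to a complex neighborhood of any $\theta\in\Theta$, uniformly in $y$ and with an integrable bound. So all $h_t$ and $M_G$ are real-analytic in $\theta$.

Fix a label $\ell$, and let $h=\mathbb E[\pi_\ell Z]$ and $B=\mathbb E[\pi_\ell(ZZ^\top-I)]$. Each $B^jh$ is a combination of vectors of rooted paths and so lies in $V$. Let $N$ be the zero set of $\det(h,Bh,\dots,B^{r-1}h)$. Every link outside $N$ is accessible.

To see that $N$ is null, it suffices to find one point outside it. Take $A=I$, and set every first-layer bias to a value $b_0$ with $\mathbb E\tanh''(Z_1+b_0)\ne0$. Pass $\epsilon\sum_aa\tanh(z_a+b_0)$ along a single path to the logit of $\ell$, with unit weights on the rest of the path and all other parameters zero. Then

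$$h=c_1\epsilon\,(1,\dots,r)+O(\epsilon^2),\qquad B=c_2\epsilon\operatorname{diag}(1,\dots,r)+O(\epsilon^2),$$

with $c_1c_2\ne0$. Vandermonde's formula shows that the determinant is nonzero for small $\epsilon>0$.

The ring of functions that are real-analytic near a closed Euclidean ball is Noetherian (Frisch, 1967). Cover $\Theta_0\times\Theta_0$ by finitely many closed balls in $\Theta\times\Theta$. On each ball, the ideal generated by the functions $M_G(\pi^\theta)-M_G(\pi^{\theta'})$ is generated by finitely many of them. So there is a $v$ such that, on $\Theta_0$, agreement on trees with at most $v$ vertices implies agreement on all trees. By accessibility and Lemma 11(b), the two links are then rotations of each other and have the same effect. Consistency follows from Thm. 4. □

*Proof of Thm. 8.* Choose $v$ with $\Gamma_v\le\Gamma_\infty+\epsilon/2$. By the proof of Thm. 4, it suffices to estimate each $M_G$ with $|G|\le v$ to a small fixed accuracy.

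Let $p$ be a polynomial with $|xp(x)-1|\le\delta$ on $[1/\kappa,1]$. In the expectation of the summand in eq. (3.1), replace each edge factor $X_j\cdot X_k$ by $X_j^\top B_{jk}X_k$. The result is multilinear in the matrices $B_{jk}$. The recursion in the proof of Thm. 2, with no conditioning, bounds it by $C\prod\|B_{jk}\|$. So taking every $B_{jk}=\Sigma\,p(\Sigma)$ changes $M_G$ by at most $C\delta$.

In terms of the observed covariates $\tilde X=\Sigma^{1/2}X$, each edge factor is now $\tilde X_j^\top p(\Sigma)\tilde X_k$. Each power $\Sigma^i$ is the expectation of a product of $i$ independent matrices $\tilde X\tilde X^\top$. The approximation is therefore a fixed linear combination of expected tree statistics of $\tilde X$, for trees obtained by subdividing the edges of $G$ with unlabeled vertices. Their sizes do not depend on $d$. By the variance bound of Thm. 2, all of them are consistently estimated when $n\ge d^\alpha$ and $\alpha$ is close enough to one. □
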